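# Fourier–Hermite Random Features for Polynomial Kernels: Optimal Variance on Signed and Non-Negative Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased random features for a polynomial kernel of degree $p$ are usually obtained by multiplying $p$ random projections, and their variance grows exponentially in $p$. Wacker, Ohana and Filippone showed that complex projections lower this variance, with non-negativity of the data as a sufficient condition in the Rademacher case. We ask how much non-negativity is worth when the two arguments of the kernel may pass through arbitrary, different functions of their Gaussian projections. For every fixed number of projections per feature, we prove that the optimal worst-case variance is 1) $\Theta(\sqrt p)$ on signed data and 2) $\Theta(\log^2p)$ on non-negative data. One real projection attains both rates. The first is attained by pairing a cosine with a Hermite polynomial, and we give its variance in closed form. A structured version reaches variance $v$ in $\tilde O(d+p+\sqrt p/v)$ operations per $d$-dimensional datapoint, compared with $\tilde O(pd+p^2/v)$ for recursive sketching.

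## 1. Introduction

Polynomial sketches replace the kernel $k(x,y)=(x^\top y)^p$ by an unbiased estimate that is an inner product of $D$-dimensional feature vectors. Its variance determines how large $D$ has to be. For unit inputs, products of real Gaussian projections have worst-case variance $(3^p-1)/D$. The Complex-to-Real (CtR) sketch of Wacker et al. (2022) reduces this to $2(2^p-1)/D$ at the same output dimension.

Two aspects of that work motivate ours. First, the underlying complex estimate $\Phi(x)^\top\overline{\Phi(y)}$ applies different maps to $x$ and $y$. Kernel sums, such as the Kernel Inception Distance that the authors approximate, factorize for any two maps, conjugate or not. Second, their Rademacher theorem singles out non-negative data, such as images and bags of words. It compares two particular sketches, and so does not tell us whether such data are intrinsically easier.

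In this work, we optimize over both maps and find that they are. The optimal variance on non-negative data is polylogarithmic in $p$, while on signed data it is polynomial.

We introduce Fourier–Hermite sketches in Section 4.1 and derive their variance in Section 4.2. Section 4.3 shows that their rate $\sqrt p$ is optimal on signed data. Section 4.4 establishes the rate $\log^2p$ for non-negative data, using features that interact only when the two projections have opposite signs. Section 5 gives a fast structured sketch.

## 2. Related Work

Product sketches go back to Kar & Karnick (2012), and Pham & Pagh (2013) proposed the faster TensorSketch. Wacker et al. (2022) introduced CtR sketches, and Sharma et al. (2026) carried the idea over to TensorSketch. The known worst-case variance bounds for these methods are exponential in $p$.

Ahle et al. (2020) compose degree-two sketches along a tree and obtain variance $O(p/D)$ in time $\tilde O(p(d+D))$. Reaching variance $v$ thus costs $\tilde O(pd+p^2/v)$, the best bound we know for an unbiased sketch of large degree. Song et al. (2021) reuse randomness to remove the factor $p$ in front of $d$, but keep the quadratic term. Tensor-train sketches also avoid exponential variance (Cazeaux et al., 2026; Camaño et al., 2026), using at least order $p$ projections per feature. Unlike ours, all these sketches produce positive semidefinite kernel matrices.

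Pennington et al. (2015) approximate polynomial kernels on the sphere by random Fourier features (Rahimi & Recht, 2007). They need one projection per feature, but the estimate is biased.

Using two different maps is an old idea. It appears in Krivine's (1979) proof of Grothendieck's inequality and in the Gaussian-kernel features of Likhosherstov et al. (2022). The closest precedent for Section 4.1 is due to Allen-Zhu et al. (2019), who divide by the Hermite coefficients of a threshold function to construct a partner function with a prescribed correlation. We apply the same division to a complex exponential tuned to the degree.

The structured matrix of Section 5 is a simplified Fastfood matrix (Le et al., 2013). Our proofs for non-negative data are modeled on the theory of commutators with the Hilbert transform (Coifman et al., 1976; Peller, 2003), although they use no theorem from it.

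## 3. Preliminaries

An offset in the kernel can be absorbed into an additional coordinate, and the factors $\|x\|^p$ and $\|y\|^p$ can be absorbed into the features. We therefore consider unit vectors in $\mathbb R^d$, $d\ge2$, and write $t=x^\top y$. Signed data have $t\in[-1,1]$ and non-negative data have $t\in[0,1]$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^r$. For functions, $\|f\|$ is the $L^2(\gamma)$ norm and $(f,g)=\int fg\,d\gamma$. Let $h_n=\mathrm{He}_n/\sqrt{n!}$ be the orthonormal Hermite polynomials. Let $P_n$ project onto the span of the multivariate Hermite polynomials of total degree $n$. We put $N=\sum_nnP_n$ and $\psi(N)=\sum_n\psi(n)P_n$.

If $W\in\mathbb R^{r\times d}$ has i.i.d. $\mathcal N(0,1)$ entries, Mehler's formula gives

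$$\mathbb E_W[f(Wx)g(Wy)]=\sum_{n\ge0}t^n(P_nf,g).\tag{1}$$

For $|t|<1$, the density of $(Wx,Wy)$ with respect to $\gamma\otimes\gamma$ is

$$M_t(z,z')=(1-t^2)^{-r/2}\exp\frac{2t\,z^\top z'-t^2(|z|^2+|z'|^2)}{2(1-t^2)}.\tag{2}$$

### 3.1. Sketches with Two Feature Maps

An **$r$-projection estimator** is

$$\hat k(x,y)=f(Wx)\,g(Wy),$$

where $(f,g)$ is a random pair of measurable functions $\mathbb R^r\to\mathbb C$, independent of $W$. Averaging $D$ independent copies gives a sketch $\Phi(x)^\top\Psi(y)$ and divides the variance by $D$. Taking the real part, as in a CtR sketch, cannot increase the variance.

The real Gaussian product sketch has $r=p$ and $g=f$. The complex one has $r=2p$ and $g=\bar f$.

Let $V_r(p)$ be the infimum of $\sup_t\mathbb E|\hat k|^2$ over $r$-projection estimators with $\mathbb E\hat k=t^p$, where $t$ ranges over $[-1,1]$. Define $V_r^+(p)$ in the same way with $t\in[0,1]$. These quantities differ from the optimal worst-case variances by at most one.

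## 4. Fourier–Hermite Polynomial Sketches

> **Algorithm 1: Fourier–Hermite Random Features**
>
> **Input:** unit vectors $x,y\in\mathbb R^d$, degree $p$, dimension $D$.
>
> Sample $W\in\mathbb R^{D\times d}$ with i.i.d. $\mathcal N(0,1)$ entries, or as in Section 5. Set $\sigma_p=p!\,e^p/p^p$.
>
> **Return**, applying the functions entrywise:
> $$\Phi(x)=\sqrt{\sigma_p/D}\,\cos(\sqrt p\,Wx-p\pi/2),\qquad\Psi(y)=h_p(Wy)/\sqrt D.$$

### 4.1. Pairing Fourier and Hermite Features

Let $r=1$. If $g=\bar f$, Eq. (1) forces $f$ to be a multiple of $h_p$, whose fourth moment is exponential in $p$. Without this constraint we can take $|f|=1$.

Let $q_n=e^{-\lambda}\lambda^n/n!$ with $\lambda>0$. The Hermite generating function gives $e^{\mathrm i\sqrt\lambda z}=\sum_n\mathrm i^n\sqrt{q_n}\,h_n(z)$. For a polynomial $\sum_na_nt^n$, choose

$$f(z)=e^{\mathrm i\sqrt\lambda z},\qquad g=\sum_n(-\mathrm i)^na_nq_n^{-1/2}h_n.$$

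By Eq. (1) and $|f|=1$, for all $t\in[-1,1]$,

$$\mathbb E\hat k=\sum_na_nt^n,\qquad\mathbb E|\hat k|^2=\sum_n|a_n|^2/q_n.\tag{3}$$

For the kernel $t^p$, the best choice is $\lambda=p$. The second moment is then $\sigma_p$, which satisfies $\sigma_p\le e\sqrt p$ and $\sigma_p\sim\sqrt{2\pi p}$. The real part of this estimator is Algorithm 1. Since $h_p$ is real, it needs only one real coordinate per sample.

### 4.2. Variances of Fourier–Hermite Sketches

**Theorem 4.1 (Closed-form variance).** *With i.i.d. Gaussian $W$, Algorithm 1 is unbiased and*

$$\mathbb V[\Phi(x)^\top\Psi(y)]=\frac1D\Big[\frac{\sigma_p}2\Big(1+(-1)^pe^{-2p}L_p(4pt^2)\Big)-t^{2p}\Big]\le\frac{e\sqrt p}{D},$$

*where $L_p$ is the Laguerre polynomial of degree $p$.*

**Proof.** Unbiasedness and the inequality follow from Eq. (3). For the equality, we follow Wacker et al. (2022) in writing $(\operatorname{Re}\hat k)^2=\frac12(|\hat k|^2+\operatorname{Re}(\hat k^2))$.

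Let $Z,Z'$ be the projections of $x,y$ in one sample. Conditioning on $Z'$ gives

$$\mathbb E\hat k^2=(-1)^p\sigma_p\,e^{-2p(1-t^2)}\,\mathbb E\big[e^{2\mathrm i\sqrt p\,tZ'}h_p(Z')^2\big].$$

The classical identity $\mathbb E[e^{\mathrm iuZ'}h_p(Z')^2]=e^{-u^2/2}L_p(u^2)$ turns this into $(-1)^p\sigma_pe^{-2p}L_p(4pt^2)$. ∎

### 4.3. Optimality on Signed Data

One might hope to improve the rate with a complex projection, which corresponds to $r=2$, or with Rademacher weights. Neither helps in high dimension.

**Theorem 4.2 (Signed data).** *For all $p\ge2$ and $r\ge1$,*

$$c\,r^{-5/2}\sqrt p\le V_r(p)\le e\sqrt p.$$

*For fixed $p$ and $r$, the lower bound also holds for the limit inferior as $d\to\infty$ when $(W,f,g)$ may have an arbitrary joint distribution.*

**Proof.** The upper bound is Eq. (3). The lower bound is proven in Section A.2. ∎

### 4.4. Variance Reduction on Non-Negative Data

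The obstruction behind Theorem 4.2 is that $M_t+M_{-t}$ is very large when $|z^\top z'|$ is large. For $t\ge0$, only positive values of $z^\top z'$ are penalized. This changes the rate.

**Theorem 4.3 (Non-negativity advantage).** *For every $r\ge1$ there is $c_r>0$ such that, for all $p\ge2$,*

$$c_r\log^2p\le V_r^+(p)\le C\log^2p.$$

**Proof.** The lower bound is proven in Section A.3 and the upper bound in Section B. ∎

Up to scaling, the main features of our construction are

$$f(z)=\mathrm{He}_\zeta(z)\,\mathbf 1\{z>0\},\qquad g(z')=\mathrm{He}_\zeta(-z')\,\mathbf 1\{z'<0\}.$$

Here $\mathrm{He}_\zeta$ is the Hermite function of complex order $\zeta=p\pm\mathrm i\tau$, and $\log\tau$ is uniform on $[0,\frac12\log p]$.

Such features cannot suffice, because their product vanishes when $x=y$. Their role is to leave a remainder whose Taylor coefficients are spread over about $\sqrt p$ degrees. This is the width of the Poisson weights in Eq. (3), so Fourier–Hermite features estimate the remainder with bounded variance.

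## 5. Structured Fourier–Hermite Sketches

Pad the inputs with zeros so that $d$ is a power of two, and let $H\in\{\pm1\}^{d\times d}$ be the Walsh–Hadamard matrix. We stack $\lceil D/d\rceil$ independent copies of

$$d^{-1/2}H\operatorname{diag}(\xi)\,H\operatorname{diag}(\epsilon),$$

where $\xi$ is standard Gaussian and $\epsilon$ is Rademacher. The first $D$ rows form $W$.

**Theorem 5.1 (Structured sketch).** *Let $p\ge2$. With this $W$, Algorithm 1 is unbiased, and its variance is at most eight times that in Theorem 4.1. Each feature map costs*

$$O\big((d+D)\log d+(p+D)\log^2p\big)$$

*arithmetic operations and at most $D$ cosine evaluations.*

**Proof.** See Section C. ∎

Taking $D=\lceil8e\sqrt p/v\rceil$ gives variance at most $v$ in $\tilde O(d+p+\sqrt p/v)$ operations. This count uses fast multipoint evaluation in exact arithmetic. The three-term recurrence for $h_p$ costs $O(pD)$ instead, which still replaces the term $p^2/v$ of recursive sketching by $p^{3/2}/v$.

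## 6. Numerical Comparison

The table shows $D$ times the variance at equal real output dimension $D$, with i.i.d. Gaussian weights. The entries are evaluations of the closed forms. We have not run experiments.

| Sketch | $p=2$ | $p=3$ | $p=5$ | $p=10$ |
|---|---|---|---|---|
| Real product, $t=1$ | 8 | 26 | 242 | 59048 |
| CtR product, $t=1$ | 6 | 14 | 62 | 2046 |
| Fourier–Hermite, $t=1$ | 1.42 | 1.82 | 2.47 | 3.65 |
| Either product sketch, $t=0$ | 1 | 1 | 1 | 1 |
| Fourier–Hermite, $t=0$ | 1.88 | 2.23 | 2.85 | 4.00 |

The worst case improves already at small degrees. Product sketches remain better for nearly orthogonal inputs.

## 7. Conclusion

With any fixed number of Gaussian projections per feature, the optimal variance for the polynomial kernel has order $\sqrt p$ on signed data and $\log^2p$ on non-negative data.

The sketches suit kernel sums and kernel matrix–vector products. They do not give the positive semidefinite approximations needed for Gaussian process inference. For the non-negative construction, we have not optimized constants or bounded the cost of evaluating the special functions.

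Our lower bounds concern the variance of one real or complex product $fg$, and hence of averages of independent copies. They do not cover further cancellation from taking a real part or from sharing projections between features. The optimal dependence on $r$ remains open.

## References

Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P., and Zandieh, A. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

Allen-Zhu, Z., Li, Y., and Liang, Y. Learning and generalization in overparameterized neural networks, going beyond two layers. *NeurIPS*, 2019.

Camaño, C., Epperly, E. N., Meyer, R. A., and Tropp, J. A. Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350, 2026.

Cazeaux, P., Dupuy, M.-S., and Figueroa Justiniano, R. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.

Coifman, R. R., Rochberg, R., and Weiss, G. Factorization theorems for Hardy spaces in several variables. *Annals of Mathematics*, 103, 1976.

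Kar, P. and Karnick, H. Random feature maps for dot product kernels. *AISTATS*, 2012.

Krivine, J.-L. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

Le, Q., Sarlós, T., and Smola, A. Fastfood: approximating kernel expansions in loglinear time. *ICML*, 2013.

Likhosherstov, V., Choromanski, K., Dubey, A., Liu, F., Sarlós, T., and Weller, A. Chefs' random tables: non-trigonometric random features. *NeurIPS*, 2022.

Peller, V. V. *Hankel Operators and Their Applications*. Springer, 2003.

Pennington, J., Yu, F. X., and Kumar, S. Spherical random features for polynomial kernels. *NeurIPS*, 2015.

Pham, N. and Pagh, R. Fast and scalable polynomial kernels via explicit feature maps. *KDD*, 2013.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NeurIPS*, 2007.

Sharma, A., Khan, M. A., Pratap, R., and Kang, K. Improving TensorSketch using complex random variables. arXiv:2608.10523, 2026.

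Song, Z., Woodruff, D., Yu, Z., and Zhang, L. Fast sketching of polynomial kernels of polynomial degree. *ICML*, 2021.

von zur Gathen, J. and Gerhard, J. *Modern Computer Algebra*, 3rd edition. Cambridge University Press, 2013.

Wacker, J., Ohana, R., and Filippone, M. Complex-to-real random features for polynomial kernels. Preprint, 2022.

## A. Variance Lower Bounds

Consider an unbiased estimator with second moment at most $V<\infty$ on the relevant range of $t$. Taking $t=1$ gives $V\ge1$. We may therefore assume $r\le p$.

Taking $t=0$ gives $\mathbb E\|f\|^2\|g\|^2\le V$. Thus $f,g\in L^2(\gamma)$ almost surely, after setting both to zero whenever one vanishes. Moreover, $\sum_n\mathbb E|(P_nf,g)|\le\sqrt V$. Comparing power series in Eq. (1) yields

$$\mathbb E(P_nf,g)=\mathbf 1\{n=p\}.\tag{4}$$

### A.1. Localization of Hermite Polynomials

Write $P_n=\sum_{a=1}^rP_{n,a}$, where $P_{n,a}$ keeps the multi-indices whose first maximal entry is in position $a$.

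**Lemma A.1.** *For $n\ge1$,*

$$\|P_{n,a}\phi\|^2\le C\sqrt{r/n}\,\|\phi\|\,\|z_a\phi\|.$$

**Proof.** First let $r=1$. The function $w=h_ne^{-z^2/4}$ solves $w''+qw=0$ with $q=n+\frac12-z^2/4$. Since $(qw^2+w'^2)'=q'w^2$, the quantity $qw^2+w'^2$ is largest at zero. There it is at most $C\sqrt n$, because

$$h_{2j}(0)^2=4^{-j}\binom{2j}{j},\qquad h_{2j+1}(0)=0,\qquad h_n'=\sqrt n\,h_{n-1}.\tag{5}$$

Hence $w^2\le C/\sqrt n$ for $|z|\le\sqrt n$. It follows that $\int_{-s}^sh_n^2\,d\gamma\le Cs/\sqrt n$ for every $s>0$, the case $s>\sqrt n$ being trivial. Summing over dyadic intervals gives $\int h_n^2(1+z^2/s^2)^{-1}d\gamma\le Cs/\sqrt n$. By Cauchy–Schwarz,

$$|(\phi,h_n)|^2\le Cn^{-1/2}\big(s\|\phi\|^2+s^{-1}\|z\phi\|^2\big).$$

Choosing $s=\|z\phi\|/\|\phi\|$ proves the claim.

For general $r$, expand $\phi=\sum_\alpha\phi_\alpha(z_a)h_\alpha$ in the Hermite basis of the other coordinates. Each $\alpha$ contributes at most one coefficient to $P_{n,a}\phi$, and its degree in $z_a$ is at least $n/r$. Apply the one-dimensional bound and then Cauchy–Schwarz in $\alpha$. ∎

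Let $\Omega=\{|z|^2\le20p\}$. Chernoff's bound gives $\gamma(\Omega^c)\le(20e^{-19})^{p/2}\le e^{-8p}$. Gaussian hypercontractivity states that $\|P_n\phi\|_{L^4}\le3^{n/2}\|P_n\phi\|$. By Hölder's inequality,

$$\|\mathbf 1_{\Omega^c}P_n\|\le3^{n/2}e^{-2p}\le2^{-p}\qquad(n\le2p).\tag{6}$$

For $z,z'\in\Omega$ and $t=\pm p^{-1/2}$ with $t\,z^\top z'\ge0$, Eq. (2) gives

$$M_t(z,z')\ge e^{-40}\exp\big(|z^\top z'|/\sqrt p\big).\tag{7}$$

### A.2. Signed Case: Proof of Theorem 4.2

Put $\tilde f=f\mathbf 1_\Omega$ and $\tilde g=g\mathbf 1_\Omega$, and define

$$X=\|\tilde f\|^2\|\tilde g\|^2,\qquad Y=\iint(z^\top z')^2|\tilde f(z)|^2|\tilde g(z')|^2\,d\gamma(z)\,d\gamma(z').$$

We have $\mathbb EX\le V$. Using Eq. (7) with both signs of $t$ gives $\mathbb EY\le CpV$.

Fix a realization of $(f,g)$. Since $P_p$ commutes with rotations, we may choose coordinates in which $\int zz^\top|\tilde f|^2d\gamma$ is diagonal. Then $Y=\sum_aY_a$ with $Y_a=\|z_a\tilde f\|^2\|z_a\tilde g\|^2$. Lemma A.1 gives

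$$|(P_p\tilde f,\tilde g)|\le\sum_a\|P_{p,a}\tilde f\|\,\|P_{p,a}\tilde g\|\le C\sqrt{\frac rp}\,X^{1/4}\sum_aY_a^{1/4}\le\frac{Cr^{5/4}}{\sqrt p}(XY)^{1/4}.$$

By Eq. (6), removing the truncation changes the left side by at most $2^{1-p}\|f\|\|g\|$. Also, $\mathbb E(XY)^{1/4}\le(\mathbb EX\,\mathbb EY)^{1/4}$. Therefore

$$|\mathbb E(P_pf,g)|\le Cr^{5/4}p^{-1/4}\sqrt V.\tag{8}$$

The left side equals one by Eq. (4), which proves the bound. Note that Eq. (8) uses only the second moments at $t=0$ and $t=\pm p^{-1/2}$.

**Arbitrary distributions.** Consider unbiased estimators in dimensions $d\to\infty$, all with second moment at most $V$. Apply an independent uniform rotation to the inputs, and absorb an $r\times r$ matrix into $f$ and $g$. We may then assume that $W/\sqrt d$ has uniformly random orthonormal rows and is independent of $(f,g)$.

The density of $(Wx,Wy)$ converges to its Gaussian counterpart, uniformly on compact sets and for $|t|\le3/4$. Choose $R_d\to\infty$ slowly enough that the density ratio tends to one uniformly on $|z|,|z'|\le R_d$. Truncating $f$ and $g$ to this ball changes the mean by at most $\sqrt{2rV}/R_d$, by Cauchy–Schwarz and Markov's inequality.

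Used with Gaussian projections, the truncated pair thus has mean $t^p+o(1)$ and second moment at most $V+o(1)$ for $|t|\le3/4$. These means are power series that are uniformly bounded on the unit disc. By Vitali's theorem, their $p$-th coefficients tend to one. Eq. (8) now gives the same lower bound. ∎

### A.3. Non-Negative Case: Lower Bound in Theorem 4.3

Constants in this section depend on $r$, and we may assume that $p$ is large. Choose $L=2^J$ with $L\le p^{1/8}<2L$. With $\log_+=\max(\log,0)$, set

$$\psi(n)=\log_+\frac L{1+|n-p|}.$$

Eq. (4) gives $\mathbb E(\psi(N)f,g)=\log L$. It suffices to bound this expectation by $C\sqrt V$. By Eq. (6), restricting $f$ and $g$ to $\Omega$ changes it by at most $CL2^{-p}\sqrt V$.

Let $R_j=5\sqrt p\,2^{-j}$. Divide $\Omega$ into the levels $R_{j+1}<|z|\le R_j$ for $0\le j<J$, and the level $|z|\le R_J$ for $j=J$. Cut level $j$ into at most $C$ cells of diameter at most $R_j/16$. For a cell $Q$ of level $j$, Lemma A.1 gives

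$$\|P_n\mathbf 1_Q\|^2\le C2^{-j}\qquad(n\ge p/2).\tag{9}$$

Call two cells $Q,Q'$ *aligned* if $z^\top z'\ge R_J^2/2$ throughout $Q\times Q'$.

**Aligned cells.** Since $R_J^2\ge25p^{3/4}$, Eq. (7) with $t=p^{-1/2}$ gives

$$\mathbb E\|f\mathbf 1_Q\|\,\|g\mathbf 1_{Q'}\|\le Ce^{-6p^{1/4}}\sqrt V.$$

There are $O(\log^2p)$ pairs, and $\|\psi(N)\|=\log L$. Their total contribution is at most $C\sqrt V$.

**Other cells.** We claim that non-aligned cells $Q,Q'$ of levels $j,l$ satisfy

$$\|\mathbf 1_Q\psi(N)\mathbf 1_{Q'}\|\le C2^{-|j-l|/2}.\tag{10}$$

By symmetry, assume $j\le l$. Split $\psi=\psi_1+\psi_2$, where $\psi_1(n)=\log_+\big(2^j/(1+|n-p|)\big)$. Since $\sum_n\psi_1(n)\le2^{j+1}$, Eq. (9) bounds the contribution of $\psi_1$ by $C2^j2^{-(j+l)/2}$. If $j=J$, then $\psi_2=0$ and the claim follows.

Suppose $j<J$. Choose $z_0\in Q$ and $z_0'\in Q'$ with $z_0^\top z_0'<R_J^2/2$, and put $u(z)=z^\top z_0/|z_0|$. Since $|z_0|>R_j/2\ge R_J$, we have $u(z_0)>R_j/2$ and $u(z_0')<R_j/4$. The diameter bounds give

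$$\inf_Qu-\sup_{Q'}u\ge R_j/8.\tag{11}$$

Multiplication by $u$ equals $A+A^*$, where $A$ maps Hermite degree $n$ to degree $n-1$ with norm $\sqrt n$. The increments $|\psi_2(n\pm1)-\psi_2(n)|$ are at most $C/(2^j+|n-p|)$ and vanish for $|n-p|>L$. Hence the commutator $B=u\psi_2(N)-\psi_2(N)u$ satisfies, for $\phi$ supported in $Q'$,

$$\|B\phi\|^2\le Cp\sum_{|n-p|\le L}\frac{\|P_n\phi\|^2}{(2^j+|n-p|)^2}\le Cp\,2^{-j-l}\|\phi\|^2.$$

For $T=\mathbf 1_Q\psi_2(N)\mathbf 1_{Q'}$ we have $uT-Tu=\mathbf 1_QB\mathbf 1_{Q'}$. By Eq. (11), $e^{-su}Te^{su}\to0$ as $s\to\infty$. Integrating its derivative gives

$$T=\int_0^\infty e^{-su}\,\mathbf 1_QB\mathbf 1_{Q'}\,e^{su}\,ds,\qquad\|T\|\le\frac8{R_j}\|B\mathbf 1_{Q'}\|\le C2^{(j-l)/2}.$$

This proves Eq. (10).

Each level contains at most $C$ cells. By Schur's test, the non-aligned pairs therefore contribute at most $C\|f\|\|g\|$ in total. Taking expectations gives $\log L\le C\sqrt V$. ∎

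## B. Upper Bound in Theorem 4.3

It suffices to take $r=1$. We say that a sequence $(a_n)_{n\ge0}$ has *cost at most $b$* if $\sum_na_nt^n$ has an unbiased one-projection estimator with $\mathbb E|\hat k|^2\le b^2$ for all $t\in[0,1]$.

Costs add over sums and integrals. Indeed, we can select a component with probability proportional to its cost bound and divide its $f$ by that probability. By Eq. (3), the unit sequence $\delta_n$ has cost at most $C(n+1)^{1/4}$. We must show that $\delta_p$ has cost at most $C\log p$.

### B.1. Features with Opposite Supports

Let $\mathbf 1_\pm$ be the indicators of the two half-lines. Put $S=\mathbf 1_+-\mathbf 1_-$ and $\Pi_{mn}=(Sh_m,h_n)^2$. The matrix $\Pi$ is symmetric, and its rows sum to one. For a bounded sequence $\psi$, expanding $\mathbf 1_\pm=(I\pm S)/2$ gives

$$4\big(\mathbf 1_+\psi(N)\mathbf 1_-h_n,\,h_n\big)=\big((I-\Pi)\psi\big)(n).\tag{12}$$

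**Lemma B.1.** *For every $m\ge0$, the sequence $(I-\Pi)\delta_m$ has cost at most $C$. For $1\le\tau\le\sqrt p$ and $\lambda_\tau(n)=\tau/(\tau^2+(n-p)^2)$, the sequence $(I-\Pi)\lambda_\tau$ has cost at most $C/\tau$.*

**Proof.** Take either $\psi=\delta_m$ with $\zeta=m$, or $\psi(n)=1/(n-\zeta)$ with $\zeta=p\pm\mathrm i\tau$. In both cases, $\mathbf 1_+\psi(N)\mathbf 1_-$ is a rank-one operator $\phi\mapsto(v,\phi)\,u$. Here $u$ and $v$ are supported on the positive and negative half-lines respectively, where each solves $-\phi''+z\phi'=\zeta\phi$.

For $\delta_m$ this is immediate. For the resolvent, it is the standard Sturm–Liouville formula for the Green's function. Its kernel with respect to $\gamma$ is

$$\Gamma(-\zeta)\,\mathrm{He}_\zeta(z)\,\mathrm{He}_\zeta(-z')\qquad(z>z'),$$

where $e^{-z^2/4}\mathrm{He}_\zeta(z)$ is the parabolic cylinder function of order $\zeta$ that decays at $+\infty$.

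By Eqs. (1) and (12), the pair $(f,g)=(4u,v)$ is unbiased for $(I-\Pi)\psi$. Moreover, $\|u\|\|v\|\le\sup_n|\psi(n)|$, which equals $1$ in the first case and $1/\tau$ in the second.

We next bound the second moment. It vanishes at $t=1$. For $0\le t<1$, $z>0$ and $z'\le-1$, Eq. (2) gives $M_t\le\sqrt{1+s}\,e^{-s/2}\le1$, where $s=t^2/(1-t^2)$. Thus

$$\mathbb E|u(Wx)v(Wy)|^2\le\|u\|^2\Big(\|v\|^2+\sup_{(-1,0)}|v|^2\Big).$$

To bound the supremum, put $w=ve^{-z^2/4}$ and $\omega=\sqrt{\operatorname{Re}\zeta+1}$. On $(-1,0)$,

$$w''+\omega^2w=\Big(\tfrac12+\tfrac{z^2}4-\mathrm i\operatorname{Im}\zeta\Big)w,$$

and the coefficient on the right has modulus at most $2\omega$. The energy $\mathcal E=|w|^2+|w'|^2/\omega^2$ therefore satisfies $|\mathcal E'|\le2\mathcal E$. This gives $\sup|w|^2\le e^2\int_{-1}^0\mathcal E\,dz$.

In $L^2(-1,0)$ we have $\|w''\|_2\le3\omega^2\|w\|_2$. The interpolation inequality $\|w'\|_2^2\le C(\|w\|_2\|w''\|_2+\|w\|_2^2)$ then gives $\int_{-1}^0\mathcal E\,dz\le C\|w\|_2^2\le C\|v\|^2$. The second moment is thus at most $C\|u\|^2\|v\|^2$.

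Finally, $\lambda_\tau$ is the difference of the two resolvent sequences divided by $2\mathrm i$. ∎

### B.2. Comparison with a Convolution

Let $\beta_j=4/(\pi^2j^2)$ for odd $j\in\mathbb Z$, and $\beta_j=0$ for even $j$.

**Lemma B.2.** *For every $m\ge0$,*

$$\sum_{n\ge0}(n+1)^{1/4}\,|\Pi_{mn}-\beta_{n-m}|\le C(m+1)^{-1/2}.$$

**Proof.** Both entries vanish when $m$ and $n$ have equal parity. For even $m$ and odd $n$, integration by parts in the Hermite equation gives

$$(n-m)\int_0^\infty h_mh_n\,d\gamma=\frac{h_m(0)h_n'(0)}{\sqrt{2\pi}}.$$

Define $b_j=\sqrt{2/\pi}\,/h_j(0)^2$ for even $j$, and $b_j=\sqrt{\pi/2}\;h_j'(0)^2$ for odd $j$. Then $\Pi_{mn}=\beta_{n-m}(b_n/b_m)^{\pm1}$, with the plus sign when $m$ is even. The $b_j$ are positive, and Eq. (5) with Stirling's formula gives $b_j=\sqrt{j+1}\,\big(1+O(1/(j+1))\big)$.

For $0<|n-m|\le(m+1)/2$, we obtain

$$|\Pi_{mn}-\beta_{n-m}|\le\frac C{(m+1)|n-m|}.$$

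These terms contribute at most $C(m+1)^{-3/4}\log(m+2)$. For $|n-m|>(m+1)/2$, both entries are at most

$$\frac C{(n-m)^2}\bigg(\sqrt{\frac{n+1}{m+1}}+\sqrt{\frac{m+1}{n+1}}\bigg).$$

These terms contribute at most $C(m+1)^{-3/4}$. ∎

### B.3. Assembling the Estimator

For $\theta\in[-\pi,\pi]$, we have $\sum_j\beta_je^{\mathrm ij\theta}=1-2|\theta|/\pi$. The Fourier coefficients of $e^{-\tau|\theta|}$ are

$$\rho_\tau(j)=\frac{\tau\,(1-(-1)^je^{-\pi\tau})}{\pi(\tau^2+j^2)},$$

and they form a probability distribution on $\mathbb Z$. Define

$$\psi(n)=\frac\pi2\int_0^{\sqrt p}\rho_\tau(n-p)\,d\tau\qquad(n\in\mathbb Z).$$

Taking Fourier series shows that $\psi-\beta*\psi=\delta_p-\rho_{\sqrt p}(\cdot-p)$. For $n\ge0$, we thus have the exact decomposition

$$\delta_p(n)=\big((I-\Pi)\psi\big)(n)+\rho_{\sqrt p}(n-p)+\eta_n,\tag{13}$$

where $\Pi$ acts on the restriction of $\psi$ to non-negative indices and

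$$\eta_n=\sum_{m\ge0}(\Pi_{mn}-\beta_{n-m})\psi(m)-\sum_{m<0}\beta_{n-m}\psi(m).$$

We bound the cost of each term.

**First term.** The formula for $\rho_\tau$ gives $\psi=\frac12\int_1^{\sqrt p}\lambda_\tau\,d\tau+\chi$ with

$$\|\chi\|_{\ell^1}\le\frac\pi2+C\int_1^\infty e^{-\pi\tau}d\tau\le C.$$

By Lemma B.1, the cost is at most $C\int_1^{\sqrt p}d\tau/\tau+C\le C\log p$.

**Second term.** Divide the degrees into blocks $I_j=\{n:j^2\le n<(j+1)^2\}$ for $j\ge0$. On $I_j$, use Eq. (3) with $\lambda=(j+1)^2$. Stirling's formula gives $q_n\ge c/(j+1)$ there. A sequence $a$ supported on $I_j$ therefore has cost at most $C|I_j|\max_n|a_n|$.

We have $\rho_{\sqrt p}(n-p)\le C\mu_n$, where $\mu_n=\sqrt p/(\sqrt p+|n-p|)^2$. Two indices in the same block satisfy

$$|n-n'|\le2\sqrt{n'}\le2(\sqrt p+|n'-p|),$$

so $\mu$ varies by a factor of at most nine on each block. The total cost is at most $C\sum_n\mu_n\le C$.

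**Third term.** The cost is at most $C\sum_n(n+1)^{1/4}|\eta_n|$. We use Lemma B.2 for $m\ge0$, and $\beta_{n-m}\le(n+1)^{-2}$ for $m<0$. This gives the bound

$$C\sum_{m\ge0}\frac{\psi(m)}{\sqrt{m+1}}+C\sum_{m<0}\psi(m).$$

Since $\sum_m\psi(m)=\pi\sqrt p/2$, the indices $m\ge p/2$ contribute at most $C$. Since $\psi(m)\le p/(2(m-p)^2)$ for $m\ne p$, the same holds for the indices $m<p/2$.

By Eq. (13), $\delta_p$ has cost at most $C\log p$. Hence $V_r^+(p)\le V_1^+(p)\le C\log^2p$. ∎

## C. Variance of the Structured Sketch: Proof of Theorem 5.1

Consider one block, and condition on $\epsilon$. The matrix $U=H\operatorname{diag}(\epsilon)/\sqrt d$ is orthogonal, so each row $w_\ell$ of $H\operatorname{diag}(\xi)U$ is standard Gaussian. Every summand of the estimate thus has conditional mean $t^p$.

Let $Q\in\mathbb R^{d\times2}$ have orthonormal columns whose span contains $x$ and $y$. The $\ell$-th summand is $F(Q^\top w_\ell)/D$ for a fixed function $F$. This function is even, because the cosine and the Hermite polynomial both have parity $(-1)^p$.

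Let $u_j^\top$ be the rows of $UQ$. The cross-covariance of $Q^\top w_\ell$ and $Q^\top w_{\ell'}$ is the symmetric matrix

$$\Sigma_{\ell\ell'}=\sum_jH_{\ell j}H_{\ell'j}\,u_ju_j^\top,$$

which has operator norm at most one. Diagonalize it and apply Mehler's formula in each coordinate. Since $F-\mathbb EF$ contains only Hermite degrees at least two,

$$\big|\operatorname{Cov}\big(F(Q^\top w_\ell),F(Q^\top w_{\ell'})\mid\epsilon\big)\big|\le\|\Sigma_{\ell\ell'}\|_F^2\;\mathbb V[F].$$

Orthogonality of the columns of $H$ gives $\sum_{\ell'}\|\Sigma_{\ell\ell'}\|_F^2=d\sum_j|u_j|^4$. Moreover,

$$d^2\,\mathbb E|u_j|^4=\mathbb E(\epsilon^\top QQ^\top\epsilon)^2\le(\operatorname{tr}QQ^\top)^2+2\|QQ^\top\|_F^2=8.$$

The expected absolute covariances in each row therefore sum to at most $8\mathbb V[F]$. The conditional means are constant and the blocks are independent. The variance of the sketch is hence at most $8\mathbb V[F]/D$.

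The projections take two fast Walsh–Hadamard transforms per block. The coefficients of $h_p$ can be generated in $O(p)$ operations. A polynomial of degree $p$ can be evaluated at $p$ points in $O(p\log^2p)$ operations (von zur Gathen & Gerhard, 2013, Chapter 10). Applying this to $\lceil D/p\rceil$ groups of projections gives the stated cost. ∎
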